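# Semidefinite programming beyond unique localizability

Claude

*Autonomous unpublished manuscript*

**Abstract** So and Ye proved that semidefinite programming (SDP) localizes a sensor network in $\mathbb R^d$ if the network has no second realization in any dimension. We weaken this hypothesis and sharpen the conclusion. Suppose that the realization in $\mathbb R^d$ is unique and that, once at most one further true distance is added, no realization uses more than $\kappa$ extra dimensions. If the positions are rational, we compute them exactly in $2^{O(d\kappa)}L^{O(1)}$ bit operations, where $L$ is the length of the input and output. The algorithm is told neither $\kappa$ nor the further distance. For real positions, an analogous bound holds in arithmetic operations, given an exact SDP solver. Both allowances are tight: the exponential dependence on $\kappa$ is necessary under the randomized Exponential Time Hypothesis, and with two further distances there is no polynomial-time algorithm, even for $\kappa=0$, unless NP = RP. We also give a local version for rational networks, and a version for stable networks with sufficiently small noise.

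**Keywords** Sensor network localization · Semidefinite programming · Universal rigidity · Ellipsoid method · Parameterized complexity

**Mathematics Subject Classification** 52C25 · 68Q25 · 90C22

## 1 Introduction

The *Graph Realization* problem asks for a placement of the vertices of a graph in $\mathbb R^d$ that gives each edge a prescribed length. In *Sensor Network Localization*, some vertices, the *anchors*, come with their positions, and the task is to recover the positions of the others, the *sensors*. The problem is NP-hard [25], and it stays hard when the solution is promised to be unique [1]. It is therefore natural to look for the weakest promise under which it becomes tractable.

The standard answer is due to So and Ye [29]. They call a network *uniquely localizable* if its realization in $\mathbb R^d$ remains the only one when the sensors may move into spaces of higher dimension. Their main theorem says that these are exactly the networks for which the SDP relaxation of Biswas and Ye [4] has maximum rank $d$. Such networks can thus be localized by solving an SDP.

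This leaves two gaps. First, one realization in $\mathbb R^{d+1}$ is enough to void the guarantee, and this already happens with two sensors [29, Sect. 7.2]. Second, what an interior-point method delivers in polynomial time is a matrix with a small residual. The general bound on its distance from the true solution has an exponent that halves with each step of facial reduction [31], and completion problems can need linearly many such steps [32]. Hence the theorem does not by itself bound the number of bit operations needed to find the positions.

### 1.1 Our contribution

We show that realizations in higher dimensions can be tolerated, and we determine what they cost. The *excess* $\kappa$ of a network is the largest number of extra dimensions used by a realization. Its *defect* $\tau$ is the dimension of the set of position estimates that the relaxation admits. We always have $\tau\le d\kappa$, and a network with a unique realization in $\mathbb R^d$ is uniquely localizable exactly when $\tau=0$.

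Our main result, Theorem 1, concerns networks that have a unique realization in $\mathbb R^d$ and have defect at most $\tau$ after at most one true distance is added. If the positions are rational, we compute them exactly in time $2^{O(\tau)}L^{O(1)}$, where $L$ is the binary length of the input and output. No genericity, strict feasibility or condition number is involved. For fixed $d$ and $n$ sensors, the polynomial-time range thus grows from excess $0$ to excess $O(\log n)$, with one measurement missing. If exact max-rank SDP solutions are taken as available, as in [29], the extension holds for arbitrary real positions.

Theorem 4 shows that, under standard complexity assumptions, the logarithm cannot be replaced by a faster-growing function, and one missing measurement cannot be replaced by two. Theorem 2 treats rational networks of large excess that can be resolved one low-dimensional piece at a time. Theorem 3 treats real positions and noisy data, provided that the network is stable and its position estimates lie close enough to a low-dimensional flat.

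Much of the work since [29] describes the class of uniquely localizable networks. Zhu, So and Ye [34] related it to universal rigidity. Gortler and Thurston [10] characterized universal rigidity for generic frameworks, and Connelly and Gortler [6] did so for all frameworks. Connelly, Gortler and Theran [7] showed that every generically globally rigid graph has a generic universally rigid framework. Outside this class, objective functions [26] and sums of squares [24] localize further instances, and exact methods exist for rank-constrained SDP [23], although they are not polynomial in general.

The closest algorithmic results impose conditions on the graph. Laurent [20] solved distance matrix completion, with no bound on the dimension, for bounded fill-in. Fomin, Golovach, Ramanujan and Saurabh [9] recently solved the $d$-dimensional problem for bounded fill-in, for bounded edge clique cover number, and for graphs with $K_{t,t}$-free complement. Their algorithms decide realizability on a real RAM and need no promise. Ours needs a promise, but it puts no condition on the graph and covers every uniquely localizable network with rational positions.

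Several ideas are borrowed. Lowering the dimension by the ellipsoid method and Diophantine approximation is due to Grötschel, Lovász and Schrijver [11]; see also Jiang [14]. The case $\tau=0$ with no missing distance can be deduced directly from their theory, since the feasible set is then one rational point. We adapt their argument to feasible sets that need not be polyhedral or have a rational affine hull. Confining the positions to a subspace before using the remaining distances appears in Singer [27] and in Krislock and Wolkowicz [19], where the subspace comes from neighborhoods or cliques. Stretching an unmeasured pair goes back to Belk [3] and to So and Ye [28].

### 1.2 Outline of the paper

Section 2 fixes notation and states the tools that we quote. Section 3 introduces the relaxation and the two parameters, and Sect. 4 proves the main theorem. Section 5 gives the local version in the language of rigidity, and Sect. 6 deals with noise. Section 7 separates the notions by examples and proves the lower bounds. Section 8 lists open questions.

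## 2 Preliminaries

A *network* has $m$ anchors $a_1,\dots,a_m\in\mathbb R^d$ and $n$ sensors, together called its $N=m+n$ *nodes*. It also has a set $E$ of measured pairs, with squared distances $D_{uv}$. A *realization in $\mathbb R^h$*, where $h\ge d$, assigns a point $x_v\in\mathbb R^h$ to each node so that anchor $k$ lies at $(a_k;\mathbf 0)$ and
$$\|x_u-x_v\|^2=D_{uv}\qquad\forall\, uv\in E. \tag{1}$$
If no dimension is named, any $h$ is allowed. Points may coincide.

The true sensor positions form a realization $\bar X\in\mathbb R^{d\times n}$. To *add a true distance* is to put one more pair into $E$, with the length it has in $\bar X$. We assume that a path of measured pairs joins every sensor to an anchor. This is automatic when $\bar X$ is the only realization in $\mathbb R^d$.

A *flat* is an affine subspace. A vector has *height at most $B$* if it equals $z/t$, where $z$ is an integer vector, $t$ is an integer, $\|z\|_\infty\le B$ and $1\le t\le B$. Continued fractions recover a number of height at most $B$, in polynomial time, from an approximation with error at most $1/(3B^2)$. For positive definite $A$, write $\mathcal E(A,a)=\{\xi:(\xi-a)^{\mathrm T}A^{-1}(\xi-a)\le1\}$.

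**Fact 1** (Shallow cuts [11, Theorem 3.3.9]) *Let $K\subseteq\mathbb R^k$ be a closed convex set inside a given ball. Suppose that a polynomial-time routine, on receiving a rational ellipsoid $\mathcal E(A,a)$, either accepts it or returns a rational $c\ne0$ with*
$$c^{\mathrm T}\xi\le c^{\mathrm T}a+\sqrt{c^{\mathrm T}Ac}\,/(k+1)\qquad\forall\,\xi\in K.$$
*Then, given a rational $V>0$, one can find in polynomial time either an accepted ellipsoid or a rational ellipsoid of volume at most $V$ that contains $K$.*

**Fact 2** (Diophantine approximation [21, Proposition 1.39]) *Given $\alpha\in\mathbb Q^r$ and a rational $\delta\in(0,1)$, one can find in polynomial time $p\in\mathbb Z^r$ and an integer $q$ with $1\le q\le2^{r^2}\delta^{-r}$ and $\|q\alpha-p\|_\infty\le\delta$.*

**Fact 3** (Real zeros [2, Chaps. 10–13]) *Let $F$ be a real polynomial of degree at most $6$ in $k$ variables. With $2^{O(k)}$ arithmetic operations and comparisons, one can decide whether $F$ has a real zero and, if so, find one. The zero is given by rational functions of a specified real root of a univariate polynomial. If the coefficients of $F$ are rational of length at most $\ell$, then the decision and an approximation of the zero within $2^{-b}$ take $2^{O(k)}(\ell+b)^{O(1)}$ bit operations.*

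## 3 Semidefinite programming method

Define $g_v\in\mathbb R^{d+n}$ to be $(a_k;\mathbf 0)$ if $v$ is anchor $k$, and the $(d+j)$th unit vector if $v$ is sensor $j$. Put $\varphi_{uv}(Z)=(g_u-g_v)^{\mathrm T}Z(g_u-g_v)$. The relaxation of [4, 29] has the feasible set
$$\mathcal F=\left\{Z=\begin{pmatrix}I_d&X\\X^{\mathrm T}&Y\end{pmatrix}\succeq0\ :\ \varphi_{uv}(Z)=D_{uv}\ \ \forall\,uv\in E\right\}. \tag{2}$$
Factoring $Y-X^{\mathrm T}X=X'^{\mathrm T}X'$ gives
$$Z=P^{\mathrm T}P,\qquad P=\begin{pmatrix}I_d&X\\ \mathbf 0&X'\end{pmatrix}, \tag{3}$$
and the points $Pg_v$ form a realization. Conversely, every realization gives a point of $\mathcal F$ by (3). In particular, $\mathcal F$ is compact. We write $\bar Z$ for the matrix of $\bar X$. We call $X$ the *shadow* of $Z$, since it is the projection of the realization onto $\mathbb R^d$.

**Definition 1** *The excess $\kappa$ of a network is the maximum of $\operatorname{rank}X'=\operatorname{rank}Z-d$ over $Z\in\mathcal F$. Its defect $\tau$ is the dimension of the affine hull of the shadows of all $Z\in\mathcal F$.*

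The first part of the next proposition is the usual description of the affine hull of a spectrahedron.

**Proposition 1** *Let $Z^\circ\in\mathcal F$ have maximum rank.*

1. *The affine hull of $\mathcal F$ consists of the symmetric matrices that satisfy the linear constraints of (2) and vanish on $\ker Z^\circ$.*
2. *We have $\tau\le d\kappa$.*
3. *If $\bar X$ is the only realization in $\mathbb R^d$, then unique localizability, $\kappa=0$ and $\tau=0$ are equivalent.*

*Proof* For $Z\in\mathcal F$, the feasible matrix $(Z+Z^\circ)/2$ has kernel $\ker Z\cap\ker Z^\circ$. Maximality of the rank gives $\ker Z^\circ\subseteq\ker Z$. Conversely, if $Z$ is as described in part 1, then $Z^\circ+t(Z-Z^\circ)\in\mathcal F$ for small $t$. This proves part 1.

The kernel of $Z^\circ$ has dimension $n-\kappa$. Each of its vectors $(c;y)$ satisfies $Xy=-c$ for every shadow $X$. Thus $y$ determines $c$, and all shadows agree on a subspace of $\mathbb R^n$ of dimension $n-\kappa$. This proves part 2.

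In part 3, the first two conditions are equivalent by definition, and they imply the third by part 2. If $\tau=0$, every realization has shadow $\bar X$. By (1), its component orthogonal to $\mathbb R^d$ is then equal at the two ends of each measured pair. That component vanishes at the anchors, and hence everywhere. □

One more measurement can reduce the defect drastically, but only if its value is extreme.

**Proposition 2** *Suppose that adding the true distance of a pair $uv$ gives a network of defect at most $\tau$. Then either $\bar Z$ maximizes or minimizes $\varphi_{uv}$ over $\mathcal F$, or the original network has defect at most $\tau+1$.*

*Proof* Let $\theta=\varphi_{uv}(\bar Z)$ and $\mathcal F'=\{Z\in\mathcal F:\varphi_{uv}(Z)=\theta\}$. Suppose that there are $Z_-,Z_+\in\mathcal F$ with $\varphi_{uv}(Z_-)<\theta<\varphi_{uv}(Z_+)$. Let $\mathcal A$ be the affine hull of $\mathcal F'\cup\{Z_+\}$.

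If $Z\in\mathcal F$ and $\varphi_{uv}(Z)<\theta$, then the open segment from $Z$ to $Z_+$ meets $\mathcal F'$, so $Z\in\mathcal A$. In particular, $Z_-\in\mathcal A$. If $\varphi_{uv}(Z)>\theta$, the segment from $Z$ to $Z_-$ gives the same conclusion. Hence $\mathcal F\subseteq\mathcal A$, and the shadows span a flat of dimension at most $\tau+1$. □

## 4 Analysis of the SDP relaxation

We would like to solve (1) inside the affine hull of the shadows, where there are only $\tau$ unknowns. We do not know how to compute this hull in polynomial time. However, any flat inside it that contains $\bar X$ will do, and such a flat can be found.

**Proposition 3** *Let $C=\{z\in\mathbb R^M:S(z)\succeq0\}$, where $S$ is a given affine map into the symmetric matrices with rational coefficients, and let $B$ be a positive integer. In time polynomial in $\log B$ and the length of $S$, one can compute a list of rational points of $C$, possibly empty, whose affine hull contains every point of $C$ of height at most $B$.*

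Linear equations and inequalities can be written as diagonal blocks of $S$, so the proposition applies to $\mathcal F$.

*Proof* Let $C_B$ be the set of points of $C$ of height at most $B$. We maintain a system of integer linear equations, initially empty, whose solution set $W$ contains $C_B$. Each round either stops or adds one equation.

Let $k=\dim W$. If $k=0$, return the point of $W$ if it lies in $C$, and the empty list otherwise. If $k\ge1$, use Gaussian elimination to choose $k$ of the original coordinates that parametrize $W$. Let $K$ be the set of $\xi\in[-B,B]^k$ whose point in $W$ belongs to $C$. Every point of $C_B$ corresponds to a point of $K$ of height at most $B$. Set
$$\delta=\frac1{3(k+1)B},\qquad Q=2^{(k+1)^2}\delta^{-(k+1)},\qquad \eta=\frac1{3kBQ}.$$

*Step 1: find points spanning $W$, or a small ellipsoid.* Apply Fact 1 with $V=(\eta/k)^k$ and the following routine. Given $\mathcal E(A,a)$, put
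$$t=\frac{1}{(k+1)\bigl(1+\max_i(A^{-1})_{ii}\bigr)},$$
and test whether $a,a+te_1,\dots,a+te_k$ belong to $K$. If they all do, accept.

Otherwise one of them, say $y$, violates a linear inequality that is valid on $K$. This is either a side of the box or an inequality $w^{\mathrm T}S(\cdot)w\ge0$, where a rational $w$ is found by symmetric Gaussian elimination. If the inequality has zero linear part, then $K$ is empty and we return the empty list. If not, it gives $c\ne0$ such that, for all $\xi\in K$,
$$c^{\mathrm T}\xi\le c^{\mathrm T}y\le c^{\mathrm T}a+\sqrt{c^{\mathrm T}Ac}\,/(k+1).$$
The last inequality follows from Cauchy–Schwarz and the choice of $t$.

If an ellipsoid is accepted, we have $k+1$ affinely independent points of $C\cap W$. They span $W$, and we return them.

*Step 2: find a thin direction.* Otherwise $K\subseteq\mathcal E(A,a)$, an ellipsoid of volume at most $V$. A ball of radius $\eta$ has volume greater than $V$, so the least eigenvalue of $A$ is at most $\eta^2$. Hence $(A^{-1})_{ii}\ge1/(k\eta^2)$ for some $i$. Put $c=A^{-1}e_i/\|A^{-1}e_i\|_\infty$ and $\gamma=c^{\mathrm T}a$. Then $c^{\mathrm T}Ac\le1/(A^{-1})_{ii}\le k\eta^2$, and therefore
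$$\|c\|_\infty=1,\qquad |c^{\mathrm T}\xi-\gamma|\le k\eta\quad\forall\,\xi\in K.$$

*Step 3: round it to an equation.* Fact 2, applied to $(c,\gamma)$, gives $(p,p_0)\in\mathbb Z^{k+1}$ and $1\le q\le Q$ with $\|q(c,\gamma)-(p,p_0)\|_\infty\le\delta$. We have $0<\|p\|_\infty\le Q+1$. If $\xi=z/s\in K$ is a representation of height at most $B$, then
$$|p^{\mathrm T}z-p_0s|\le qs\,|c^{\mathrm T}\xi-\gamma|+(k+1)B\delta\le\tfrac23 .$$
The left side is an integer, so $p^{\mathrm T}\xi=p_0$. If $|p_0|>k(Q+1)B$, no point of the box satisfies this equation, and we return the empty list. Otherwise we add the equation to the system. This lowers $\dim W$ by one and preserves $C_B\subseteq W$.

There are at most $M+1$ rounds. Every stored equation is written in the original coordinates, and its length is bounded by a polynomial in $M$ and $\log B$ that does not depend on earlier rounds. Since $W$ is parametrized afresh from these equations, one polynomial bounds the cost of every round. □

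We can now prove the main theorem. The dimension $d$ is part of the input, and all implied constants are absolute.

**Theorem 1** *Suppose that $\bar X$ is the only realization of a network in $\mathbb R^d$. Suppose also that the network, or some network obtained from it by adding one true distance, has defect at most $\tau$. This holds with $\tau=d\kappa$ if that network has excess at most $\kappa$. The following algorithms receive only the original network.*

1. *If the anchors and $\bar X$ are rational, a deterministic algorithm computes $\bar X$ exactly in $2^{O(\tau)}L^{O(1)}$ bit operations, where $L$ is the total binary length of the input and $\bar X$.*
2. *For arbitrary real data, $\bar X$ can be computed, in the form given by Fact 3, with $2^{O(\tau)}(dN)^{O(1)}$ arithmetic operations and comparisons and $O(N^2)$ calls to an oracle that returns a max-rank optimizer of a linear function over $\mathcal F$.*

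*Proof* Consider the following $O(N^2)$ *candidates*: the network itself and, for each pair $uv$, the two networks obtained by adding $uv$ with squared length $\max_{\mathcal F}\varphi_{uv}$ or $\min_{\mathcal F}\varphi_{uv}$. By Proposition 2, some candidate is *good*, meaning that $\bar X$ realizes it and its defect is at most $\tau+1$.

For a flat $\mathcal A\subseteq\mathbb R^{d\times n}$ with an injective affine parametrization $\xi\mapsto X(\xi)$, define
$$F_{\mathcal A}(\xi)=\sum_{uv\in E}\bigl(\|x_u(\xi)-x_v(\xi)\|^2-D_{uv}\bigr)^2. \tag{4}$$
Every real zero of $F_{\mathcal A}$ gives a realization in $\mathbb R^d$, and hence gives $\bar X$. A zero exists if $\bar X\in\mathcal A$.

For part 2, the oracle supplies a max-rank feasible matrix for each candidate. Proposition 1 and linear algebra then give the affine hull $\mathcal A$ of that candidate's shadows. Run the algorithm of Fact 3 on all the polynomials $F_{\mathcal A}$ in parallel, and stop at the first zero found. The good candidate gives the stated bound.

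For part 1, there is $B=2^{O(L)}$ that bounds the heights of $\bar X$, of $\bar Z$ and of all true squared distances. Assume for now that $B$ is known.

We first construct the good candidate. Suppose that it adds the pair $uv$ with the value $\theta=\varphi_{uv}(\bar Z)=\max_{\mathcal F}\varphi_{uv}$. For rational $t$, apply Proposition 3 to
$$\mathcal F\cap\{Z:\varphi_{uv}(Z)\ge t\}.$$
If $t\le\theta$, this set contains $\bar Z$, so the returned list is nonempty. If $t>\theta$, the set is empty, and so is the list. Bisection on $[0,B]$ followed by continued fractions therefore finds $\theta$ exactly in polynomial time. A minimum is treated in the same way, and the original network needs no such step.

Next, apply Proposition 3 to the feasible set of the good candidate, and let $\mathcal A$ be the affine hull of the shadows of the returned matrices. These matrices are feasible, so $\dim\mathcal A\le\tau+1$. Their affine hull contains $\bar Z$, so $\bar X\in\mathcal A$. The flat has a parametrization of length $L^{O(1)}$. By Fact 3, applied to (4), we can approximate each entry of $\bar X$ within $1/(3B^2)$ in time $2^{O(\tau)}L^{O(1)}$. Continued fractions then give $\bar X$.

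It remains to remove the knowledge of $B$ and of the good candidate. For $T=1,2,4,\dots$, run the procedure for $T$ steps with every choice of candidate and every $B=2^\ell$, $\ell\le T$. Check each output against (1) in exact arithmetic, and stop when one passes. By uniqueness, such an output is $\bar X$. This happens for some $T\le2^{O(\tau)}L^{O(1)}$, and the total time is polynomial in $T$ and $L$. □

By Proposition 1, the networks of [29, Theorem 2] are the case $\tau=0$ with no added distance. Since $L\ge n$, we also obtain the following.

**Corollary 1** *Fix $d$ and $c$. Consider networks with rational anchors and a unique, rational realization in $\mathbb R^d$, whose excess is at most $c\log n$ after at most one true distance is added. They can be localized exactly in time polynomial in the length of the input and output.*

## 5 Connections to rigidity theory

In this section the anchors affinely span $\mathbb R^d$, and the distances between anchors count as known.

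Call a set $S$ of nodes *$w$-thin* if its affine hull has dimension at most $d+w$ in every realization. A set that carries a universally rigid subframework is $0$-thin, since all its realizations are congruent to the true one. Examples are cliques and, in general position, the trilateration graphs of [8]. A $0$-thin set contributes at most $d+1$ to the rank of $X'$ in (3). Theorem 1 therefore gives the following.

**Corollary 2** *Suppose that a network with rational positions has a unique realization in $\mathbb R^d$, and that its sensors are covered by $t$ universally rigid subframeworks. Then it can be localized exactly in time $2^{O(d^2t)}L^{O(1)}$, without knowledge of the cover.*

The subframeworks need not overlap, and they need not cover the measured pairs. We next show that thin sets can also be used one at a time.

**Definition 2** *A set $S$ of nodes determines a pair $u,v\in S$ if the pair has its true length under every map $S\to\mathbb R^d$ that preserves the known distances within $S$ and satisfies the affine dependencies on $S$ common to all realizations. The $w$-closure of a network is obtained by repeatedly adding the true distance of a pair determined by a $w$-thin set. The network is $w$-localizable if its $w$-closure contains all pairs.*

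For example, $S$ determines all its pairs if it induces a globally rigid framework in $\mathbb R^d$. Thinness and determination both persist when true distances are added, so the closure does not depend on the order of the steps.

A pair determined by a $0$-thin set has its true length in every realization. It follows that the $0$-localizable networks are exactly the uniquely localizable ones.

**Theorem 2** *Suppose that the anchors and $\bar X$ are rational. Given $w$ and a bound $L$ on the total length of the input and $\bar X$, one can compute a set of true squared distances that includes the whole $w$-closure, in time $N^{d+w+1}2^{O(d(d+w))}L^{O(1)}$. In particular, for fixed $d$ and $w$, rational $w$-localizable networks can be localized exactly in time polynomial in $L$.*

*Proof* Choose $B=2^{O(L)}$ as in Theorem 1. Apply Proposition 3 to the current network, and let $\hat Z$ be the average of the returned matrices. These matrices are positive semidefinite and $\bar Z$ is an affine combination of them, so $\ker\hat Z\subseteq\ker\bar Z$.

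Let $(\hat x_v)$ be a realization with matrix $\hat Z$. By (3), $\sum_v\mu_v\hat x_v=0$ holds exactly when $\sum_v\mu_vg_v\in\ker\hat Z$. Thus we can compute the affine dependencies of $(\hat x_v)$, and all of them hold for the true positions.

Enumerate the sets $T$ of at most $d+w+1$ nodes that are affinely independent in $(\hat x_v)$. Let $U$ be the set of nodes in the affine hull of $T$. Take the positions of $T$ in $\mathbb R^d$ as unknowns $\xi$, and place every node of $U$ at the same affine combination of $T$ as in $(\hat x_v)$. Let $F(\xi)$ be the sum of the squared residuals of the known squared distances within $U$. The true positions give a zero of $F$.

For $u,v\in U$, let $\Delta(\xi)$ be their squared distance. It is constant on the real zeros of $F$ if and only if
$$F(\xi)+F(\xi')+\bigl(s(\Delta(\xi)-\Delta(\xi'))-1\bigr)^2$$
has no real zero $(\xi,\xi',s)$. Fact 3 decides this. In that case the constant is the true squared distance. We compute it by approximating a zero of $F$ and using continued fractions, and we add it to the network. We repeat the whole procedure until nothing new is added, which takes at most $N^2$ rounds.

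Suppose that a $w$-thin set $S$ determines $uv$ in the final network. Choose $T\subseteq S$ to be an affine basis of $S$ in $(\hat x_v)$. Then $|T|\le d+w+1$ and $S\subseteq U$. Every zero of $F$ restricts to a map on $S$ of the kind in Definition 2, so $uv$ has already been added. Hence the final network contains the $w$-closure. Finally, the distances from a sensor to the anchors give its position by linear algebra. □

Theorem 2 does not assume that the whole network has a unique realization. If a sensor has the same position in all realizations, then it forms with the anchors a $0$-thin set that determines its distances to them. Every such sensor of a rational network is therefore found exactly in polynomial time. This includes the sensors of the strongly localizable subnetworks treated in [29, Theorem 4].

## 6 Noisy problem

Proposition 3 relies on exact rational positions. We now show that searching a low-dimensional flat also works for real positions and noisy data. No distance is added in this section.

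Let $f(X)=(\|x_u-x_v\|^2)_{uv\in E}$ for $X\in\mathbb R^{d\times n}$, and use Euclidean norms throughout. The anchors are rational, and the unit is chosen so that the measured pairs have true length at most $1$. We are given rational $\tilde D$ and $\varepsilon>0$ with $\|\tilde D-f(\bar X)\|\le\varepsilon$. Let $\mathcal F_\varepsilon$ be the set (2) with its distance equations replaced by $|\varphi_{uv}(Z)-\tilde D_{uv}|\le2\varepsilon$.

**Definition 3** *For $\lambda\ge1$, the network is $\lambda$-stable if $\|X-\bar X\|\le\lambda\|f(X)-f(\bar X)\|$ for all $X\in\mathbb R^{d\times n}$.*

This condition involves only dimension $d$. We use one more result from [11, Chap. 4]. For a convex body in $\mathbb R^\nu$ with known inner and outer radii, weak separation and weak optimization are polynomially equivalent. From either, one can compute in polynomial time an ellipsoid that contains the body and whose concentric copy, shrunk by the factor $2\nu^{3/2}$, lies in the body.

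**Theorem 3** *Suppose that the network is $\lambda$-stable, that the shadows of $\mathcal F_\varepsilon$ lie within distance $\eta$ of some flat of dimension $\tau$, and that*
$$\eta+\varepsilon\le\frac1{36\,d^2N^3\lambda^2}. \tag{5}$$
*Given $\tau$, one can compute $X$ with $\|X-\bar X\|\le7\lambda\varepsilon$ in $2^{O(\tau)}L^{O(1)}$ bit operations, where $L$ is the length of the input, including $\varepsilon$.*

*Proof* Put $\nu=dn$. Adding $(\varepsilon/4)I_n$ to the lower right block of $\bar Z$ gives a positive definite matrix that satisfies each distance constraint with slack at least $\varepsilon/2$. Thus, in the coordinates $(X,Y)$, the set $\mathcal F_\varepsilon$ contains a ball of radius $2^{-L^{O(1)}}$ and lies in a ball of radius $2^{L^{O(1)}}$. We can separate over it, so we can weakly optimize over it and over its set of shadows. Compute an ellipsoid $\mathcal E$ for the set of shadows as above.

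If an ellipsoid lies within distance $\eta$ of a $\tau$-dimensional flat, then all but its $\tau$ longest semi-axes have length at most $\eta$. Indeed, the span of any $\tau+1$ axes contains a direction orthogonal to the flat. Apply this to the shrunken copy of $\mathcal E$. By computing the principal axes of $\mathcal E$ to polynomially many bits, we obtain a rational $\tau$-dimensional flat $\mathcal A$ whose distance from $\bar X$ is at most
$$\rho=2\nu^{3/2}(\eta+\varepsilon).$$

Write $f(X+H)=f(X)+J(X)H+R(H)$, where $R(H)_{uv}=\|h_u-h_v\|^2$ and $h$ vanishes at the anchors. The Laplacian of a graph on $N$ vertices has norm at most $N$. Hence
$$\|R(H)\|\le N\|H\|^2,\qquad \|J(\bar X)\|\le2\sqrt N,\qquad \|J(X)-J(\bar X)\|\le2N\|X-\bar X\|.$$
Since $\sqrt N\rho\le1$, some point $X\in\mathcal A$ satisfies $\|f(X)-\tilde D\|\le3\sqrt N\rho+\varepsilon$.

Apply Fact 3 to $\|f(X(\xi))-\tilde D\|^2+s^2-t$, in the unknowns $(\xi,s)$, and bisect on $t$. This gives a rational $X_0$ whose residual is at most $\varepsilon$ above the minimum over $\mathcal A$. By stability and (5),
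$$\|X_0-\bar X\|\le\lambda(3\sqrt N\rho+3\varepsilon)\le9\lambda d^{3/2}N^2(\eta+\varepsilon)\le\frac1{4N\lambda}.$$

We finish with Gauss–Newton steps. Stability implies that the least singular value of $J(\bar X)$ is at least $1/\lambda$. If $\|X-\bar X\|\le1/(4N\lambda)$, then that of $J(X)$ is at least $1/(2\lambda)$. The point $X^+=X+J(X)^\dagger(\tilde D-f(X))$ then satisfies
$$\|X^+-\bar X\|=\bigl\|J(X)^\dagger\bigl(\tilde D-f(\bar X)+R(\bar X-X)\bigr)\bigr\|\le2\lambda\varepsilon+\tfrac12\|X-\bar X\|.$$
Round each iterate with error at most $\varepsilon$. By (5), the iterates stay within $1/(4N\lambda)$ of $\bar X$. After $\lceil\log_2(1/\varepsilon)\rceil$ steps, the error is at most $6\lambda\varepsilon+\varepsilon\le7\lambda\varepsilon$. □

If the exact network has defect at most $\tau$, compactness lets us take $\eta\to0$ as $\varepsilon\to0$. For a stable network, (5) then holds for all sufficiently small $\varepsilon$. We do not bound how small $\varepsilon$ must be.

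## 7 A comparison of notions

### 7.1 Networks from linear equations

Our examples and lower bounds come from one construction. It uses the braced parallelogram of linkage theory [15, 17]. Fix $d\ge1$, take the anchors $0,e_1,\dots,e_d$, and write $e=e_1$.

**Proposition 4** *Suppose that we are given rational linear combinations of $e$ and vector unknowns $u_1,\dots,u_r$, some of which are required to vanish. One can construct in polynomial time a network whose realizations correspond bijectively to the solutions in unit vectors $u_i$ orthogonal to $e_2,\dots,e_d$. Each given combination is the position of a sensor, and each sensor lies at a fixed rational combination of $e,u_1,\dots,u_r$ of polynomial length.*

In particular, the excess is at most $r$, and the realizations in $\mathbb R^d$ correspond to the solutions with $u_i=\pm e$.

*Proof* Introduce a sensor $u_i$ at squared distance $1$ from $0$ and squared distance $2$ from each of $e_2,\dots,e_d$. Call a pair of nodes of known distance a *bar*. Each of the next two operations adds sensors whose positions are forced in every dimension, and puts no constraint on the existing nodes.

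*Scaling.* Given a bar $PQ$ of length $\ell$ and a rational $t$, add a sensor $R$ at distance $|t|\ell$ from $P$ and $|1-t|\ell$ from $Q$. Then $R=(1-t)P+tQ$, because
$$\|R-(1-t)P-tQ\|^2=(1-t)\|R-P\|^2+t\|R-Q\|^2-t(1-t)\ell^2=0.$$

*Translation.* Given bars $PQ$ and $PR$, add a sensor $S$ with $|RS|=|PQ|$ and $|QS|=|PR|$. Add the midpoints of $PR$ and $QS$ by scaling, and join them by a bar of length $|PQ|$. The vectors $Q-P$ and $S-R$ have the same length as their average, so they are equal. Conversely, $S=Q+R-P$ satisfies all the new constraints.

To build a combination, first form a bar from $0$ to each of its terms by scaling. Then form the path of partial sums, translating each new term along the part of the path already built. To make the combination vanish, prescribe distance zero between the end of the path and the anchor $0$. □

### 7.2 Small excess $\not\Rightarrow$ unique localizability

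The equation $2u_1+3u_2+4u_3=e$ has just one solution with $u_i=\pm e$, namely $(e,e,-e)$. It also has a non-collinear solution with $u_3=e$, since there is a triangle with sides $2,3,3$. Its network thus has a unique realization in $\mathbb R^d$ and excess at most $2$, but it is not uniquely localizable.

Now take $r$ copies of this network that share only the anchors. The excess is at least $r$. The network is nevertheless $2$-localizable, because each copy forms with the anchors a $2$-thin set that determines all its pairs.

### 7.3 One missing distance $\not\Rightarrow$ small defect

For $r\ge2$, consider the equation
$$3(u_1+\dots+u_r)-(3r-1)u_{r+1}=e.$$
If all $u_i=\pm e$, reduction modulo $3$ gives $u_{r+1}=e$, and then all $u_i=e$. Add the true distance $3r$ between $0$ and the sensor $3(u_1+\dots+u_r)$. This forces $u_1=\dots=u_r$, and $\|3ru_1-e\|=3r-1$ then forces $u_1=e$. So one added distance makes the network uniquely localizable.

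Without it, the defect is at least $r$. To see this, let $u_i=c_ie+\sqrt{1-c_i^2}\,v_i$ for $i\le r$, where the $c_i$ are small and the $v_i$ are unit vectors orthogonal to $\mathbb R^d$. The norm of $3\sum_{i\le r}u_i-e$ exceeds $3r-1$ when the $v_i$ coincide, and is below $3r-1$ when they sum to zero. By continuity, every small vector $(c_1,\dots,c_r)$ occurs in a shadow.

### 7.4 Larger excess and two missing distances

The randomized Exponential Time Hypothesis (ETH) [12] states that, for some $\delta>0$, no randomized algorithm decides 3-SAT on $s$ variables in time $O(2^{\delta s})$. Call a formula *unambiguous* if it has at most one satisfying assignment. We use three known results.

- Under randomized ETH, such a $\delta$ also exists for unambiguous 3-CNF formulas [5].
- For each $\epsilon>0$, a 3-CNF formula can be written, in time $2^{\epsilon s}s^{O(1)}$, as a disjunction of at most $2^{\epsilon s}$ 3-CNF formulas on the same variables, each with at most $C_\epsilon s$ clauses [13].
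- If satisfiability of unambiguous 3-CNF formulas can be decided in polynomial time, then NP = RP [33].

**Theorem 4** *Fix $d\ge1$. Consider networks with rational anchors and a unique, rational realization in $\mathbb R^d$, and let $L$ be as in Theorem 1.*

1. *Under randomized ETH, there is $c>0$ such that no algorithm localizes all of them in time $2^{c\kappa}L^{O(1)}$. Moreover, if $\omega(n)\to\infty$, no algorithm localizes all those with $\kappa\le\omega(n)\log n$ in time $L^{O(1)}$.*
2. *Unless NP = RP, no algorithm localizes in time $L^{O(1)}$ all those that become uniquely localizable when two true distances are added. The same holds for those that become uniquely localizable when one sensor is made an anchor.*

*Proof* Given a 3-CNF formula, replace each clause by the equation
$$\text{(sum of its literals)}=1+z+2z',$$
where $z,z'$ are new $0/1$ variables. The $0/1$ solutions correspond bijectively to the satisfying assignments. Replace the constant $1$ by $e$ and each variable by a vector $b=(e+u)/2$, and apply Proposition 4. An unambiguous formula gives a network with at most one realization in $\mathbb R^d$, and this realization has polynomial length. We can therefore decide the formula by running a localization algorithm for its allotted time and checking the output.

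For part 1, fix $\epsilon>0$ and first write the formula as a disjunction of sparse formulas. Each of these is unambiguous and gives a network with $\kappa\le(1+2C_\epsilon)s$. If the first assertion failed, we could take $c=\epsilon/(1+2C_\epsilon)$ and decide the formula in time $2^{2\epsilon s}s^{O(1)}$. Since $\epsilon$ is arbitrary, this contradicts randomized ETH.

For the second assertion, pad each network with $\lceil2^{\epsilon s}\rceil$ sensors at distance zero from an anchor. The excess is unchanged, and it is at most $\omega(n)\log n$ for large $s$. A polynomial-time algorithm would then decide the formula in time $2^{O(\epsilon s)}s^{O(1)}$, which is again a contradiction.

For part 2, we combine pairwise product variables with a geometrically weighted sum, a device similar to one used by Matsui [22]. Let $b_1,\dots,b_r$ be all the variables of the linear system. For each $i<j$, add four $0/1$ variables and the equations
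$$c^{11}+c^{10}=b_i,\qquad c^{11}+c^{01}=b_j,\qquad c^{11}+c^{10}+c^{01}+c^{00}=1.$$
Each $0/1$ solution extends uniquely. In the network, include a sensor at $y=\sum_{i=1}^r2^{i-1}b_i$.

Suppose that the formula has exactly one satisfying assignment. The true position of this sensor is $\sigma e$ for an integer $0\le\sigma<2^r$. By the scaling identity, its two true distances to the anchors $0$ and $e$ force $y=\sigma e$ in every dimension. It remains to show that $y=\sigma e$ forces the entire realization.

Call a vector $b$ *binary* if $\|b\|^2=b^{\mathrm T}e$. In a realization, each variable $b$ and its complement $e-b$ are binary. Two binary vectors whose sum is binary are orthogonal. Hence $c^{11}\perp c^{10}$. Also $b_i\perp c^{01}$, because $b_i+c^{01}=e-c^{00}$. This gives the first of the following relations, and the second follows by passing to complements:
$$b_i^{\mathrm T}b_j=\|c^{11}\|^2\ge0,\qquad (e-b_i)^{\mathrm T}(e-b_j)=\|c^{00}\|^2\ge0. \tag{6}$$

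If $\sigma<2^{r-1}$, take the inner product of $y=\sigma e$ with $b_r$. By (6), we get $\sigma\|b_r\|^2\ge2^{r-1}\|b_r\|^2$, so $b_r=0$. If $\sigma\ge2^{r-1}$, the same argument applied to
$$\sum_{i=1}^r2^{i-1}(e-b_i)=(2^r-1-\sigma)e$$
gives $b_r=e$. Subtracting the last term and repeating, we find that every $b_i$ takes its true value.

By (6), each $c^{11}$ now has its true norm, which is $0$ or $1$. Being binary, it equals $0$ or $e$ accordingly. The linear equations determine the remaining variables, so the realization is the true one. □

## 8 Conclusion

For networks with rational positions and a unique realization in a fixed dimension, exact polynomial-time localization survives $O(\log n)$ extra dimensions and one missing measurement. Under standard complexity assumptions, neither allowance can be enlarged.

Three questions remain. Our bit bound for exact data requires rational positions, and we do not know whether algebraic positions can be computed in time polynomial in their description, even when the excess is zero. We also do not know whether the factor $N^w$ in Theorem 2 can be replaced by a function of $w$ alone. Finally, the networks in Theorem 4 are highly degenerate, so better bounds may hold in general position.

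## References

[1] Aspnes, J., Goldenberg, D., Yang, Y.R.: On the computational complexity of sensor network localization. ALGOSENSORS, LNCS 3121, 32–44 (2004)

[2] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)

[3] Belk, M.: Realizability of graphs in three dimensions. Discrete Comput. Geom. 37 (2007)

[4] Biswas, P., Ye, Y.: Semidefinite programming for ad hoc wireless sensor network localization. Proc. 3rd IPSN, 46–54 (2004)

[5] Calabro, C., Impagliazzo, R., Kabanets, V., Paturi, R.: The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. J. Comput. Syst. Sci. 74 (2008)

[6] Connelly, R., Gortler, S.J.: Iterative universal rigidity. Discrete Comput. Geom. 53 (2015)

[7] Connelly, R., Gortler, S.J., Theran, L.: Generically globally rigid graphs have generic universally rigid frameworks. Combinatorica 40, 1–37 (2020)

[8] Eren, T., et al.: Rigidity, computation, and randomization in network localization. Proc. 23rd INFOCOM (2004)

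[9] Fomin, F.V., Golovach, P.A., Ramanujan, M.S., Saurabh, S.: Algorithms for Euclidean distance matrix completion: exploiting proximity to triviality. arXiv:2603.19447 (2026)

[10] Gortler, S.J., Thurston, D.P.: Characterizing the universal rigidity of generic frameworks. Discrete Comput. Geom. 51 (2014)

[11] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

[12] Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62 (2001)

[13] Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. 63 (2001)

[14] Jiang, H.: Minimizing convex functions with rational minimizers. J. ACM 70 (2023)

[15] Kapovich, M., Millson, J.J.: Universality theorems for configuration spaces of planar linkages. Topology 41 (2002)

[17] Kempe, A.B.: On a general method of describing plane curves of the $n$th degree by linkwork. Proc. London Math. Soc. 7 (1876)

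[19] Krislock, N., Wolkowicz, H.: Explicit sensor network localization using semidefinite representations and facial reductions. SIAM J. Optim. 20 (2010)

[20] Laurent, M.: Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems. SIAM J. Matrix Anal. Appl. 22 (2000)

[21] Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Math. Ann. 261 (1982)

[22] Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Global Optim. 9 (1996)

[23] Naldi, S.: Solving rank-constrained semidefinite programs in exact arithmetic. arXiv:1602.00431 (2016)

[24] Nie, J.: Sum of squares method for sensor network localization. arXiv:math/0605652 (2006)

[25] Saxe, J.B.: Embeddability of weighted graphs in $k$-space is strongly NP-hard. Proc. 17th Allerton Conference (1979)

[26] Shamsi, D., Taheri, N., Zhu, Z., Ye, Y.: On sensor network localization using SDP relaxation. arXiv:1010.2262 (2010)

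[27] Singer, A.: A remark on global positioning from local distances. Proc. Natl. Acad. Sci. USA 105 (2008)

[28] So, A.M.-C., Ye, Y.: A semidefinite programming approach to tensegrity theory and realizability of graphs. Proc. 17th SODA, 766–775 (2006)

[29] So, A.M.-C., Ye, Y.: Theory of semidefinite programming for sensor network localization. Math. Program. 109, 367–384 (2007)

[31] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. 10 (2000)

[32] Tanigawa, S.: Singularity degree of the positive semidefinite matrix completion problem. SIAM J. Optim. 27 (2017)

[33] Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theoret. Comput. Sci. 47 (1986)

[34] Zhu, Z., So, A.M.-C., Ye, Y.: Universal rigidity and edge sparsification for sensor network localization. SIAM J. Optim. 20 (2010)
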